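# The Optimal Error Exponent of Peer Grading in Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ordinal peer grading, each of $n$ students ranks $k$ papers, each paper is read $k$ times, and the partial rankings are merged into a global one. For perfect graders, Lin and Lu (2018) gave a mechanism which partitions the papers into bundles in each of $k$ rounds and misorders an $O(1/k)$ fraction of the pairs. We keep their rounds and their workload, and let each partition depend on the rankings already received. For sufficiently large $n$, we show that the optimal error is then $k^{-(3/4+o(1))k}$. More generally, we determine the exponent for every number $r\le k$ of rounds: the optimal error is $k^{-\alpha_r}$ up to a factor $(\ln k)^{O(r)}$, where $\alpha_r=\frac{3r}{4}-\frac{3}{16}(1-(-1/3)^r)$. In particular, two reviews per paper already give an error of $k^{-4/3+o(1)}$. We also show that an error of $k^{-\Omega(k)}$ is attainable for every $n>k^2$.

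**Keywords:** Ordinal peer grading; approximate sorting; rounds of adaptivity; order polytope

## 1. Introduction

An online course can have far more students than its staff can grade, so the grading is often handed to the students. Untrained graders find it easier to compare papers than to score them. This motivates *ordinal peer grading*, in which every student orders a small bundle of papers and these orders are aggregated (Shah et al., 2013; Raman and Joachims, 2014).

Caragiannis et al. (2015) formalized the problem with $n$ students, bundles of size $k$, and $k$ graders for each paper. They showed that if all graders agree with a true ranking, the Borda count misorders an expected $O(1/k)$ fraction of the pairs. Caragiannis et al. (2016) proved that, in an infinite population, Borda is the best rule among those which rank a paper by the positions it received. Lin and Lu (2018) obtained the $O(1/k)$ bound by a simpler argument. Their mechanism runs in $k$ rounds, each of which partitions the papers into bundles and uses a new group of $n/k$ graders.

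These mechanisms choose the bundles without looking at any ranking. Once grading is organized in rounds, however, the earlier rankings are available when the next partition is chosen. We ask how accurate such a mechanism can be.

Related questions have been studied in parallel sorting. Alon and Azar (1991) treat approximate sorting by pairwise comparisons, and Beigel and Gill (1990) and Gelles et al. (2024) treat exact sorting by $k$-wise comparisons. Those models allow an item to be compared many times in one round, for instance as a pivot, which is impossible here. The closest results that respect our constraint concern comparator networks. Leighton and Plaxton (1998) showed that for $k=2$ a butterfly tournament ranks most items with an error exponentially small in the number of rounds. Chvátal (1992) sorts exactly with $O(\log_k n)$ layers of $k$-sorters. These results suggest that an error of $k^{-\Theta(r)}$ is possible in $r$ rounds, but they do not identify the exponent. The $k$-ary butterfly gains a factor of about $\sqrt k$ per round, whereas counting the possible answers leaves room for a factor of about $k$.

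Our first result is a mechanism which in the long run gains a factor $k^{3/4-o(1)}$ per round. Here is the intuition. Suppose that neighboring papers differ in quality by about $g$ in the current bundles and by about $g'$ in the previous ones. The relative positions of $L$ consecutive papers of a current bundle are known to within $g\sqrt L$. Each of these papers is also bounded by a neighbor from the previous round, and the $L$ bounds together locate the block to within $g'/L$. Balancing the two terms gives a precision of $g^{2/3}g'^{1/3}$, and the gaps in the next round are $k$ times smaller than this. The difficulty is that the old neighbors are located no better than the papers they are supposed to locate. We overcome it with an iteration which halves the error of all estimates at each stage. This is described in Section 2.

Our second result, in Section 3, is a lower bound with the same exponent for every number of rounds. It applies to all adaptive randomized mechanisms and all aggregation rules.

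The mechanism of Section 2 needs $n$ to be very large compared with $k$. In Section 4 we therefore combine one of our lemmas with the two networks above to get an error of $k^{-\Omega(k)}$ in the whole range $n>k^2$ considered by Lin and Lu (2018). All our results assume perfect graders, and the upper bounds are asymptotic in $k$.

## 2. Peer Grading in Rounds

There are $n$ papers with an unknown true ranking. As in Lin and Lu (2018), we assume throughout that $k$ divides $n$ and that $n>k^2$. An *$r$-round mechanism*, for $r\le k$, partitions the papers into bundles of size $k$ in each of $r$ rounds, and learns the true order within each bundle. A partition may depend on the earlier answers and on random choices. At the end the mechanism outputs a ranking. Its *error* is the expected fraction of misordered pairs, for the worst true ranking.

Each round uses $n/k$ students who have not graded before. By Lemma 1 of Lin and Lu (2018), when $n>k^2$ these students can be matched to the bundles of any partition so that nobody receives her own paper. For $r=k$, every student thus grades exactly $k$ papers and every paper has exactly $k$ graders, as in the earlier works.

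By renaming the papers at random, we may assume that the true ranking is uniformly random. We represent it by independent uniform *values* $X_1,\dots,X_n\in[0,1]$, with smaller values ranked first. The mechanism never sees the values.

Define
$$a_1=\frac12,\qquad a_t=1-\frac{a_{t-1}}3,\qquad \alpha_r=\sum_{t=1}^r a_t=\frac{3r}{4}-\frac{3}{16}\left(1-\left(-\frac13\right)^r\right).$$
Every $a_t$ lies in $[1/2,5/6]$. Our mechanism uses the parameters
$$\ell=\ln k,\qquad w_t=\ell^2k^{-a_t},\qquad W_t=\ell w_t,\qquad \varepsilon=e^{-\ell^3},\qquad R=\lceil \ell\rceil .$$
In this section $k$ exceeds a sufficiently large absolute constant, and all constants hidden in asymptotic notation are absolute.

In every round a paper receives a *label* from $\Gamma=\{1/k,2/k,\dots,1\}$. Its *class* is the sequence of labels it has received so far. Round $t$ has the following steps.

1. Split each class uniformly at random into bundles of size $k$, leaving fewer than $k$ papers over. These papers are *discarded*. Discarded papers belong to no class and are bundled arbitrarily with one another from then on. Every other paper lists the $k-1$ other members of its bundle, called its *mates*, in a uniformly random order.
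2. Have the bundles ranked by a new group of graders.
3. For each paper $i$ that is not discarded, compute an estimate $Y_i\in[0,1]$ of its quantile within its class, by the rule given below.
4. Independently for each such paper, draw a label from $\pi_t(\cdot\mid Y_i)$, where $\pi_t(\tau\mid y)$ is the distribution on $\Gamma$ proportional to $e^{-|\tau-y|/W_t}$.

Below we associate a distribution function $F_c$ with every class $c$. After round $r$, a paper of class $c$ gets the median of $F_c$ as its score, and a discarded paper gets the score $0$. We output the papers in increasing order of score.

**Theorem 1** *Let $k$ be sufficiently large, $1\le r\le k$, and $n\ge k^{16r(r+\ln k)}$. The error of our $r$-round mechanism is at most $(\ln k)^{6r}k^{-\alpha_r}$. For $r=k$, this is $k^{-(3/4-o(1))k}$.*

The first three exponents are $1/2$, $4/3$ and $37/18$, so two rounds already improve on the $O(1/k)$ bound for $k$ rounds. Step 4 is the exponential mechanism of McSherry and Talwar (2007). We use it so that conditioning on a paper's label hardly changes the distribution of its mates.

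To specify Step 3, we introduce an *ideal process* in which the bundles around a paper form a tree. It plays the role of the infinite population of Caragiannis et al. (2016), and of the tree used to analyze iterative decoders (Richardson and Urbanke, 2001).

The *record* of a paper after round $t$ consists of its class before that round, together with the values and round-$t$ labels of the paper and of its listed mates. We define the ideal law $Q_t$ of a record by induction. For $Q_1$, take $k$ independent uniform values and apply Steps 3 and 4.

For $t\ge2$, start from a root paper with a record drawn from $Q_{t-1}$. We call the mates in such a record *old mates*. To *expand* a paper, we give it a round-$t$ bundle by adding $k-1$ new papers. Their records are drawn independently from $Q_{t-1}$, conditioned on the new papers having the same class as the expanded paper. We first expand the root, and next the old mates of all members of its bundle. We then expand the old mates of the papers just added, and continue for $R$ generations of old mates in all. Steps 3 and 4 now label the root's bundle, and $Q_t$ is the law of the root's new record.

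Let $F_c$ be the distribution function of the root's value given that its class is $c$. It is continuous and strictly increasing on $[0,1]$, since every label always has positive probability. By construction, the values in an ideal bundle of class $c$ are independent with law $F_c$, so their *quantiles* $F_c(X_i)$ are independent and uniform. The members of the bundle, with their estimates and labels, are exchangeable.

We can now describe Step 3. A paper of rank $m$ in its bundle starts with $Y_i^0=m/k$. In round 1 we set $Y_i=Y_i^0$.

In round $t\ge2$, write the class of a paper as $c\tau$, where $\tau$ is its latest label. Its old mates have the same prefix $c$, which we fix and mostly omit from the notation. The paper has the *old quantile* $U=F_c(X)$ and the *new quantile* $V=F_{c\tau}(X)=H_\tau(U)$, where $H_\tau=F_{c\tau}\circ F_c^{-1}$. Let
$$W=W_{t-1},\qquad L=\lceil k^{2a_{t-1}/3}\rceil,\qquad \eta_s=\max\{2^{-s}w_1,\,w_t\}.$$
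Then $\eta_R=w_t$. We run stages $s=1,\dots,R$ and set $Y_i=Y_i^R$. Stage $s$ uses
$$\delta=KW\eta_{s-1},\qquad J=\min\{k-1,\lfloor 1/(\ell\delta)\rfloor\},$$
where $K\ge1$ is the absolute constant in (3) below. It works as follows.

(a) Each paper $j$ that is not discarded computes $Z_j=H_{\tau_j}^{-1}(Y_j^{s-1})$, where $\tau_j$ is its latest label. It *reports* $Z_j$ if $|Z_j-\tau_j|\le W$.

(b) For $x\in[0,1]$, let $\xi_i(x)=1$ if one of the first $J$ old mates of $i$ was ranked after $i$ in round $t-1$ and reports a number at most $x+2\delta$. Otherwise let $\xi_i(x)=0$. We compare these indicators with
$$p(x)=J\int_x^1\kappa(u,x+2\delta)\,du .$$
Here $\kappa(u,y)$ is the ideal probability that a paper with old quantile $u$, given a label drawn from $\pi_{t-1}(\cdot\mid u)$ and then expanded, reports a number at most $y$ in (a).

(c) Suppose that $i$ has class $c\tau$ and rank $m$ in its current bundle. If $m\le 3L$ or $m>k-3L$, let $Y_i^s=m/k$. Otherwise let $i_1,\dots,i_L$ be the papers of ranks $m+1,\dots,m+L$. Call a candidate $v\in\{0,1/k,\dots,1-L/k\}$ *high* if
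$$\sum_{b=1}^L\xi_{i_b}(x_b)>\sum_{b=1}^L p(x_b),\qquad\text{where }x_b=H_\tau^{-1}(v+b/k).$$
Let $Y_i^s$ be the least high candidate, or $1-L/k$ if there is none.

The estimate of a paper never uses that paper's own old mates, so the tree above contains everything that is needed. The definitions are not circular: $Q_{t-1}$ determines $H_\tau$, stage $s-1$ determines the function $p$ of stage $s$, and stage $R$ determines $Q_t$. The quantiles, thresholds and medians used by the mechanism form a finite table which depends only on $k$ and $r$.

The proof of the theorem rests on three lemmas. The first says that the estimates are accurate, and we prove it in Subsection 2.1. Statements conditioned on a value are meant for almost every value.

**Lemma 2** *In round $t$ of the ideal process, condition on the root's class $c$ before the round and on its value. With probability at least $1-\varepsilon$, every member $i$ of its bundle satisfies $|Y_i-F_c(X_i)|\le w_t$.*

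The failure probability $\varepsilon$ is much larger than the error we aim for when $r=k$, so a union bound over the rounds is not enough. Instead we use the potential $\phi(q)=\min\{q,1-q\}^{1/\ell}$, which accounts for mislabeled papers as well. Fractional-power potentials of this kind are familiar from the analysis of polarization (Hassani et al., 2014). The next lemma is proved in Subsection 2.2.

**Lemma 3** *Let $V$ be uniform on $[0,1]$, and let $T$ take finitely many values in $[0,1]$. Suppose that $\Pr[|T-V|>d\mid V]\le e^{-\ell^2}$ almost surely, where $d\ge1/k$. Let $H_T(q)=\Pr[V\le q\mid T]$. Then $\mathrm E[\phi(H_T(q))]\le 18d\,\phi(q)$ for all $q\in[0,1]$.*

The last lemma, proved in Subsection 2.3, takes us back to a finite population. A discarded paper is given the special record $\bot$.

**Lemma 4** *If $n\ge k^{16r(r+\ell)}$, the record of a uniformly random paper after round $r$ of the mechanism is within total variation distance $k^{-r}$ of $Q_r$.*

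We now prove the theorem. In Step 4, a label differs from the estimate by more than $2\ell^2W_t$ with probability $O(e^{-2\ell^2})$. By Lemma 2, the quantile and the round-$t$ label of the root therefore satisfy the hypothesis of Lemma 3 in every class, with $d=3\ell^2W_t=3\ell^5k^{-a_t}$. Let $c_t$ be the root's class after round $t$. Applying Lemma 3 with $q=F_{c_{t-1}}(x)$ in each round gives
$$\mathrm E[\phi(F_{c_r}(x))]\le(54\ell^5)^rk^{-\alpha_r}\qquad\text{for all }x\in[0,1].$$
The mean distance of a variable with distribution function $F$ from its median is $\int_0^1\min\{F,1-F\}\,dx\le\int_0^1\phi(F)\,dx$. Let $e_i$ be the distance between the score and the value of paper $i$ in the real mechanism. By Lemma 4,
$$\Delta:=\frac1n\sum_i\mathrm E[e_i]\le(54\ell^5)^rk^{-\alpha_r}+k^{-r}.$$

A misordered pair $i,j$ has $|X_i-X_j|\le2\max\{e_i,e_j\}$. Let $\Lambda$ be the Kolmogorov distance between the empirical distribution of the values and the uniform one, so that $\mathrm E[\Lambda]=O(n^{-1/2})$. At most $n(4e_i+2\Lambda)$ values lie within $2e_i$ of $X_i$. Summing over $i$ shows that
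$$\text{error}=O(\Delta+n^{-1/2}).\tag{1}$$
Since $\alpha_r\le r$, this is at most $\ell^{6r}k^{-\alpha_r}$ for large $k$, which proves Theorem 1.

### 2.1. Proof of Lemma 2

Given the root's value, the other $k-1$ quantiles in its bundle are independent and uniform. By the Dvoretzky–Kiefer–Wolfowitz inequality, all estimates $Y_i^0$ are within $w_1=\ell^2/\sqrt k$ of the quantiles, except with probability $e^{-\Omega(\ell^4)}\le\varepsilon$. This settles round 1.

Let $t\ge2$, assume the lemma for round $t-1$, and write $a=a_{t-1}$ and $\pi=\pi_{t-1}$. We prove the following statement by induction on $s$.

> $(A_s)$ Given the root's class and value, with probability at least $1-\varepsilon$ all members of its bundle satisfy $|Y_i^s-V_i|\le\eta_s$.

We have just proved $(A_0)$, and $(A_R)$ is the lemma. Assume $(A_{s-1})$. It also applies to the stage-$(s-1)$ estimate of any expanded paper, because, given that paper's class and value, this estimate has the same law as the root's.

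**The distribution of the labels.** The normalizing sum of $\pi(\cdot\mid y)$ is $\Theta(kW)$ and is at most $k$. Changing $y$ by at most $w_{t-1}=W/\ell$ changes $\pi(\tau\mid y)$ by a factor within $e^{\pm2/\ell}$. Hence the lemma for round $t-1$ shows that the latest label $T$ satisfies
$$\Pr[T=\tau\mid U=u]=(1\pm O(1/\ell))\,\pi(\tau\mid u)\pm O(\varepsilon).\tag{2}$$
Integrating over $u$ gives $\Pr[T=\tau]=\Theta(1/k)$. By Bayes' rule, there is an absolute constant $K\ge1$ such that the density $h_\tau$ of $H_\tau$ on $[0,1]$ satisfies
$$h_\tau(u)\le \frac KW\ \text{ for all }u,\qquad h_\tau(u)\ge\frac1{KW}\ \text{ if }|u-\tau|\le2W.\tag{3}$$
Call $u$ *typical* for $\tau$ if $|u-\tau|\le2\ell W$. A typical $u$ has $\pi(\tau\mid u)\ge k^{-3}$, and the other points have total mass $O(k^{-2})$ under $h_\tau$.

Consider a paper with label $\tau$ and typical old quantile $u$. Let $g$ be a function, with values in $[0,1]$, of the old quantiles and labels of two specified old mates. We claim that
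$$\mathrm E[g\mid U=u,T=\tau]=(1\pm O(1/\ell))\,\mathrm E^*[g]\pm O(k^3\varepsilon).\tag{4}$$
Under $\mathrm E^*$ the two mates are independent, each having a uniform old quantile $u'$ and a label drawn from $\pi(\cdot\mid u')$.

To see this, compute $\mathrm E[g\,\mathbf 1\{T=\tau\}\mid U=u]$ by first conditioning on the values and estimates of round $t-1$. The three labels are then independent. Outside an event of probability $\varepsilon$, replacing the three estimates by the true old quantiles changes their joint probabilities by a factor within $e^{\pm6/\ell}$. So the expectation is $(1\pm O(1/\ell))\pi(\tau\mid u)\mathrm E^*[g]\pm O(\varepsilon)$. Dividing by (2) gives (4).

**The reports.** Suppose that a paper with label $\tau$ and old quantile $u$ has $|Y^{s-1}-V|\le\eta_{s-1}$, and note that $\delta\le W/2$. If the paper reports $Z$, then $|Z-u|\le\delta$ by (3). If $|u-\tau|\le W/2$, then (3) again gives $|Z-u|\le\delta$, so the paper does report. A label drawn from $\pi(\cdot\mid u)$ lies within $W/2$ of $u$ with probability $\Omega(1)$. Thus $(A_{s-1})$ gives an absolute constant $\kappa_0>0$ such that
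$$\kappa(u,y)\le\varepsilon\ \text{ if }u>y+\delta,\qquad \kappa(u,y)\ge\kappa_0\ \text{ if }u\le y-\delta.\tag{5}$$

We have $k^{-2}\le\delta\le K\ell^5/k$. It follows that $k^3\varepsilon\le\delta/\ell$, that $p(x)\le4J\delta$, and that
$$\tfrac12\min\{k\delta,1/\ell\}\le J\delta\le1/\ell .$$
Moreover $L\ge k^{1/3}$, and the recursion $a_t=1-a/3$ gives
$$k\delta L\ge k\cdot\ell^3k^{-a}\cdot\ell^2k^{a/3-1}\cdot k^{2a/3}=\ell^5 .$$
Therefore
$$J\delta L\ge\ell^5/2.\tag{6}$$

**The mean of one indicator.** Let $\theta=\ell^{-1/2}$. Condition on paper $i$ having label $\tau$ and typical old quantile $u$. We claim that for every $x\in[0,1]$,
$$\begin{aligned}\mathrm E[\xi_i(x)]&\le p(x)-\kappa_0\theta J\delta/2&&\text{if }u\ge x+\theta\delta,\\ \mathrm E[\xi_i(x)]&\ge p(x)+\kappa_0\theta J\delta/2&&\text{if }u\le x-\theta\delta.\end{aligned}\tag{7}$$
Put $y=x+2\delta$. The old mates are expanded independently given their values and labels, so (4) also applies to events involving their reports.

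In the first case, (5) gives $\int_u^1\kappa(u',y)\,du'\le p(x)/J-\kappa_0\theta\delta$. A union bound over the $J$ mates and (4) yield
$$\mathrm E[\xi_i(x)]\le p(x)-\kappa_0\theta J\delta+O(J\delta/\ell).$$

In the second case, let $E_j$ be the event that the $j$th old mate has its old quantile in $(x-\theta\delta,x+3\delta]$ and reports a number at most $y$. For $j\le J$ this event implies $\xi_i(x)=1$. By (4) and (5),
$$\Pr[E_j]\ge p(x)/J+\kappa_0\theta\delta-O(\delta/\ell),\qquad \Pr[E_j\cap E_{j'}]=O(\delta^2)\quad(j\ne j').$$
Since $J\delta\le1/\ell$, Bonferroni's inequality gives
$$\mathrm E[\xi_i(x)]\ge p(x)+\kappa_0\theta J\delta-O(J\delta/\ell).$$
As $1/\ell=o(\theta)$, both parts of (7) follow.

**The new estimates.** Let $V_{(1)}<\dots<V_{(k)}$ be the new quantiles in the root's bundle, and put $V_{(0)}=0$ and $V_{(k+1)}=1$. Call the bundle *regular* if
$$\left|V_{(m')}-V_{(m)}-\frac{m'-m}k\right|\le \frac{w_t}{10}\qquad\text{whenever }0<m'-m\le3L.$$
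For independent uniform points, the difference of two order statistics at index distance $d$ has the law of the $d$th order statistic. Also $\ell^2\sqrt L/2\le kw_t\le L$. By Chernoff's bound, such a difference with $d\le3L+1$, among $k-1$ points, deviates from $d/k$ by more than $w_t/20$ with probability $e^{-\Omega(\ell^4)}$. Inserting the root changes index distances by at most one. So, given the root's value, the bundle is regular with probability at least $1-\varepsilon/2$.

Condition on the class $c\tau$ and on all values of a regular bundle. Papers of rank at most $3L$ or more than $k-3L$ have $|Y_i^s-V_i|\le w_t\le\eta_s$.

Let $i$ be any other member. The new quantiles of $i,i_1,\dots,i_L$ lie in $[L/k,1-L/k]$, so their old quantiles are typical. If a candidate satisfies $v\le V_i-\eta_s/2$, regularity gives $V_{i_b}-(v+b/k)\ge0.4\eta_s$ for every $b$. By (3) and $\eta_{s-1}\le2\eta_s$,
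$$U_{i_b}-x_b\ge0.4\,\eta_sW/K\ge\theta\delta$$
for large $k$. In the same way, $v\ge V_i+\eta_s/2$ implies $x_b-U_{i_b}\ge\theta\delta$ for every $b$.

The indicators $\xi_{i_b}(x_b)$ depend on disjoint subtrees and are independent. The threshold $\sum_bp(x_b)$ is at most $4J\delta L$. By (7), the mean of their sum lies below the threshold in the first case and above it in the second, each time by at least $\kappa_0\theta J\delta L/2$. By Chernoff's bound and (6), the sum falls on the wrong side with probability
$$e^{-\Omega(\theta^2J\delta L)}=e^{-\Omega(\ell^4)}.$$

There are at most $k^2$ pairs of a member and a candidate. With probability at least $1-\varepsilon/2$, therefore, no candidate $v\le V_i-\eta_s/2$ is high and every candidate $v\ge V_i+\eta_s/2$ is high, for all such $i$. Since $1-L/k\ge V_i$, we then have $Y_i^s>V_i-\eta_s/2$. We also have $Y_i^s\le V_i+\eta_s$, because either $V_i+\eta_s\ge1-L/k$ or the interval $[V_i+\eta_s/2,V_i+\eta_s]$ contains a candidate. This proves $(A_s)$, and with it the lemma.

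### 2.2. Proof of Lemma 3

By reflection we may assume $q\le1/2$. Let $\beta=1/\ell$, so that $\phi(q)=q^\beta$, $k^\beta=e$ and $(e^{-\ell^2})^\beta=1/k\le d$. We split the expectation into three parts according to the value of $T$.

The event $|T-q|\le d$ has probability at most $4d+e^{-\ell^2}\le5d$. Since $\mathrm E[H_T(q)]=q$, Hölder's inequality bounds its contribution by $(5d)^{1-\beta}q^\beta\le5e\,d\,q^\beta$.

Next,
$$\mathrm E[H_T(q)\mathbf 1\{T>q+d\}]=\Pr[V\le q,\ T>q+d]\le qe^{-\ell^2}.$$
By Jensen's inequality, the event $T>q+d$ contributes at most $d\,q^\beta$.

Finally, $T<q-d$ is possible only if $q>1/k$. In that case
$$\mathrm E[(1-H_T(q))\mathbf 1\{T<q-d\}]\le e^{-\ell^2}\le kqe^{-\ell^2},$$
so this event contributes at most $e\,d\,q^\beta$. The lemma follows from $6e+1<18$.

### 2.3. Proof of Lemma 4

Draw $m$ papers independently and uniformly. Let $\gamma_t(m)$ be the total variation distance between the joint law of their round-$t$ records and $Q_t^{\otimes m}$. Different bundles of round 1 are independent, so $\gamma_1(m)\le m^2k/n$.

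For $t\ge2$, let $m'=mk^{2R+2+4r}$, and consider the following procedure on a stream of $m'$ records of round $t-1$. It takes the first $m$ records as roots and grows their trees. Whenever it needs a new paper of some class, it reads the stream until one appears. It then applies Steps 3 and 4 and returns the new records of the roots. It fails if the stream runs out or a root has the record $\bot$.

First let the stream consist of independent samples of $Q_{t-1}$. With an unlimited stream, the output would have law exactly $Q_t^{\otimes m}$. By exchangeability and induction along the tree, the class sought in each search has the ideal class distribution. A search thus has expected length $\sum_c\Pr[c]/\Pr[c]=k^{t-1}$. There are at most $2mk^{2R+1}$ searches, so by Markov's inequality the procedure fails with probability at most $k^{-3r}$.

Now let the stream consist of the records of uniformly drawn real papers, and condition on the first $t-1$ rounds. We can generate the partition of round $t$ one bundle at a time. A paper not yet exposed is discarded with probability at most $k$ divided by the number of unexposed papers in its class. Otherwise its mates form a uniformly random ordered tuple of other unexposed papers of that class, which we can obtain by rejection sampling from the stream. Under this coupling, the procedure returns the true records of the roots unless it fails or one of the following happens:

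- two draws belong to the same bundle of round $t-1$;
- a draw belongs to a class with fewer than $\sqrt n$ papers;
- a paper to be expanded, from a class with at least $\sqrt n$ papers, is discarded.

There are at most $k^r$ classes and $m'$ expansions, and at most $km'$ papers are exposed. These events therefore have total probability $O(m'^2k^r/\sqrt n)$. Coupling the two streams gives
$$\gamma_t(m)\le\gamma_{t-1}(m')+k^{-3r}+O(m'^2k^r/\sqrt n).$$

Starting from $\gamma_r(1)$, all sample sizes that occur are at most $m^*=k^{r(2R+2+4r)}$. The assumption on $n$ gives $\sqrt n\ge (m^*)^2k^{4r}$. Hence $\gamma_r(1)=O(rk^{-3r})\le k^{-r}$.

## 3. A Matching Lower Bound

In this section, we show that no choice of bundles and no aggregation rule can improve the exponent in Theorem 1.

**Theorem 5** *For all $k\ge2$ and $1\le r\le k$, every $r$-round mechanism has error at least*
$$\tfrac14\,27^{-r}k^{-\alpha_r}-n^{-1/2}.$$

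To prove the theorem, it suffices to consider a deterministic mechanism on independent uniform values. Let $\mathcal T_t$ be the transcript of the first $t$ rounds. A vector of values produces a given transcript exactly when it satisfies the inequalities reported in it. Given $\mathcal T_t$, the values are thus uniform on a convex polytope, the order polytope of Stanley (1986).

We measure in two ways how tightly a paper is confined. First, let $I_t(i)$ be the interval in which $X_i$ can move without changing $\mathcal T_t$, when all other values are fixed. Its endpoints are the nearest values of papers that have shared a bundle with $i$, or $0$ and $1$. Given $\mathcal T_t$ and the other values, $X_i$ is uniform on $I_t(i)$.

Second, for $t\ge1$, let $M_t(i)$ be the supremum of the conditional density of $X_i$, given $\mathcal T_t$ and the values of all papers outside its round-$t$ bundle. Define
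$$D_t=\frac1n\sum_i\mathrm E\left[\frac1{|I_t(i)|}\right],\qquad S_t=\frac1n\sum_i\mathrm E[M_t(i)],$$
with $D_0=S_0=1$. The sequence $D_t$ is nondecreasing.

The following two lemmas bound these quantities in terms of each other. We prove them in Subsections 3.1 and 3.2.

**Lemma 6** *For every $t\ge0$, we have $D_{t+1}\le D_t+(k-1)S_t$.*

**Lemma 7** *For every $t\ge1$ and every integer $L\ge2$, we have $S_t\le 6D_t/\sqrt L+8LD_{t-1}$.*

Let $\rho=(D_t/D_{t-1})^{2/3}\ge1$. Taking $L=\lceil\rho\rceil+1\le3\rho$ in Lemma 7 gives
$$S_t\le30\,D_t^{2/3}D_{t-1}^{1/3}.\tag{8}$$

We treat round 1 directly. A paper of rank $j$ has a Beta distribution with variance $j(k+1-j)/((k+1)^2(k+2))$. A log-concave density of variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). Since $\sum_{j=1}^k(j(k+1-j))^{-1/2}\le\pi$, we get $S_1\le7\sqrt k$.

We now show by induction that $S_t\le27^tk^{\alpha_t}$, where $\alpha_0=0$. This holds for $t\le1$. If it holds below some $t\ge2$, Lemma 6 gives
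$$D_j\le k\sum_{s<j}S_s\le2k\cdot27^{j-1}k^{\alpha_{j-1}}\qquad\text{for }1\le j\le t.$$
The recursion for $a_t$ is equivalent to $\alpha_t=1+(2\alpha_{t-1}+\alpha_{t-2})/3$. Hence (8) yields
$$S_t\le60\cdot27^{t-4/3}k^{\alpha_t}\le27^tk^{\alpha_t}.$$

Finally, let $\hat X_i$ be the output rank of paper $i$ divided by $n+1$. This is a function of $\mathcal T_r$. A variable with density at most $M$ has mean distance at least $1/(4M)$ from any point. By Jensen's inequality,
$$\frac1n\sum_i\mathrm E|\hat X_i-X_i|\ge\frac1{4S_r}.$$
On the other hand, the total displacement of a permutation is at most twice its number of inversions (Diaconis and Graham, 1977). Also, the true rank of a paper divided by $n+1$ has mean distance at most $n^{-1/2}$ from its value. So the left side is at most the error plus $n^{-1/2}$. This proves Theorem 5.

Together with Theorem 1, we obtain the following.

**Corollary 8** *For sufficiently large $k$, $1\le r\le k$ and $n\ge k^{16r(r+\ln k)}$, the optimal error of an $r$-round mechanism lies between $\frac18\,27^{-r}k^{-\alpha_r}$ and $(\ln k)^{6r}k^{-\alpha_r}$. For $r=k$, it equals $k^{-(3/4+o(1))k}$.*

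### 3.1. Proof of Lemma 6

Fix a paper $i$, and condition on $\mathcal T_t$ and all other values. This determines the mates of $i$ in round $t+1$. Suppose that $N$ of them have values in the interior of $I_t(i)$. They cut it into $N+1$ pieces, and $I_{t+1}(i)$ is one of these, chosen with probability proportional to its length. The conditional expectation of $1/|I_{t+1}(i)|$ is thus $(N+1)/|I_t(i)|$. For $t=0$, this proves the lemma.

For $t\ge1$, it remains to show that each new mate $j$ contributes at most $\mathrm E[M_t(i)]$ to $\mathrm E[N/|I_t(i)|]$. If $j$ shared the round-$t$ bundle of $i$, then $X_j$ is not in the interior of $I_t(i)$. Otherwise, condition only on $\mathcal T_t$ and the values outside that bundle, which include $X_j$. The conditional expectation of $\mathbf 1\{x\in I_t(i)\}/|I_t(i)|$ is the conditional density of $X_i$ at $x$. At $x=X_j$ it is at most $M_t(i)$. Summing over the $k-1$ mates and averaging over $i$ proves the lemma.

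### 3.2. Proof of Lemma 7

Fix a bundle of round $t$, and condition on $\mathcal T_t$ and the values outside it. Number its papers by rank. Their values are uniform on a polytope
$$P=\{x\in\mathbb R^k:\ x_1\le\dots\le x_k,\ \ \lambda_j\le x_j\le\mu_j\text{ for all }j\}.$$
The *walls* $\lambda_j,\mu_j$ come from comparisons with papers outside the bundle, or equal $0$ and $1$. Write $\mathrm E_P$ for expectation over $P$. Let $q_j$ be the total $(k-1)$-dimensional volume of the faces $x_j=\lambda_j$ and $x_j=\mu_j$, divided by the volume of $P$.

We first bound the expectation of $q_j$ for a fixed paper $j$. The quantity $q_j$ is the limit, as $\eta\to0$, of $1/\eta$ times the conditional probability that $X_j$ is within $\eta$ of one of its walls. All comparisons of $j$ with outside papers were made before round $t$, so $I_{t-1}(j)\subseteq[\lambda_j,\mu_j]$. Being within $\eta$ of a wall therefore implies being within $\eta$ of an endpoint of $I_{t-1}(j)$. The latter event has unconditional probability at most $2\eta\,\mathrm E[1/|I_{t-1}(j)|]$. By Fatou's lemma,
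$$\mathrm E[q_j]\le2\,\mathrm E[1/|I_{t-1}(j)|].\tag{9}$$

Next we bound the density $f_i$ of $x_i$. Let $\bar q_i=\sum_{|j-i|<L}q_j$. We apply the divergence theorem on $P\cap\{x_i\le y\}$ to a vector field $v$ with $v_i=1$, and divide all fluxes by the volume of $P$. The outward flux through the section $x_i=y$ is then $f_i(y)$.

If $i\le L$, take $v_j=1$ for $j\le i$ and $v_j=0$ otherwise. This field has no divergence, and it enters the region only through the lower walls with $j\le i$. Hence $M_t(i)\le\bar q_i$. By symmetry, the same holds for $i>k-L$.

For $L<i\le k-L$, put $A=x_i-x_{i-L}$ and $B=x_{i+L}-x_i$, and take
$$v_j=\begin{cases}(x_j-x_{i-L})/A&\text{if }i-L\le j\le i,\\ (x_{i+L}-x_j)/B&\text{if }i\le j\le i+L,\\ 0&\text{otherwise.}\end{cases}$$
This field is tangent to every face $x_j=x_{j+1}$. Its coordinates lie in $[0,1]$, so its total absolute flux through the walls is at most $\bar q_i$.

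The field is singular only where $A=0$ or $B=0$, on sets of codimension at least $L\ge2$. The functions $1/A$ and $1/B$ are thus integrable. Since $v$ is bounded, the divergence theorem is justified by restricting to $A,B\ge\eta$ and letting $\eta\to0$. We obtain
$$M_t(i)\le\mathrm E_P|\operatorname{div}v|+\bar q_i.\tag{10}$$

Let $s_i=A+B$ and $z=(A-B)/s_i$. Direct computation gives
$$\operatorname{div}v=(L-1)\left(\frac1A-\frac1B\right)=-\frac{4(L-1)z}{s_i(1-z^2)},\qquad v\cdot\nabla z=\frac2{s_i}.$$
Where $|z|\le1/\sqrt L$, we have $|\operatorname{div}v|\le4\sqrt L/s_i$.

For the remaining region, let $\psi$ be $\sqrt L\,z$ truncated to $[-1,1]$. The function $-\psi\operatorname{div}v$ is nonnegative, and it equals $|\operatorname{div}v|$ where $|z|>1/\sqrt L$. The divergence theorem for $\psi v$ on $P$ gives
$$\mathrm E_P[-\psi\operatorname{div}v]\le\mathrm E_P[v\cdot\nabla\psi]+\bar q_i\le2\sqrt L\,\mathrm E_P[1/s_i]+\bar q_i .$$
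Substituting both bounds into (10), we get
$$M_t(i)\le6\sqrt L\,\mathrm E_P[1/s_i]+2\bar q_i.$$

The length $s_i$ is the sum of the $L$ differences $x_{j+1}-x_{j-1}$ for $j=i-L+1,i-L+3,\dots,i+L-1$. Each such difference is at least $|I_t(j)|$. By the inequality of arithmetic and harmonic means, $1/s_i\le L^{-2}\sum_j1/|I_t(j)|$, with the sum taken over these $j$. Every $j$ occurs for at most $L$ indices $i$, and every $q_j$ occurs in fewer than $2L$ of the sums $\bar q_i$. Therefore
$$\sum_{i=1}^kM_t(i)\le\frac6{\sqrt L}\sum_{j=1}^k\mathrm E_P\left[\frac1{|I_t(j)|}\right]+4L\sum_{j=1}^kq_j .$$
Summing over the bundles, taking expectations and using (9) proves the lemma.

## 4. Courses of Any Size

Theorem 1 assumes a very large population. In this section, we give up the optimal constant in the exponent in order to cover every $n>k^2$. Both ingredients are known networks, and Lemma 3 supplies the analysis of the second. Let $s=\lfloor k/200\rfloor$.

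Suppose first that $n<k^{2s}$. Chvátal (1992) constructs, for every $n\ge k$, a sorting network made of $k$-sorters with depth at most $(48+o(1))\log_kn+115$, where $o(1)$ refers to $k\to\infty$. In our case the depth is at most $k/2$ for large $k$.

Each layer can be simulated in two rounds, even if some of its sorters have fewer than $k$ inputs. We merge its disjoint sorters into groups of size at most $k$ until at most one group has size $k/2$ or less. This leaves at most $2n/k$ groups. We handle at most $n/k$ of them in each of the two rounds, and fill up the bundles with the other papers. Thus $k$ rounds recover the true ranking exactly.

Suppose now that $n\ge k^{2s}$. We use the $k$-ary version of the butterfly tournament of Leighton and Plaxton (1998). Divide the papers into arrays indexed by $\{1,\dots,k\}^s$, and discard the remainder, which is at most a $k^{-s}$ fraction of all papers. In round $t\le s$, the bundles are the lines in direction $t$, and each line is rearranged in its ranked order. The remaining rounds are arbitrary.

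Label a paper by its rank divided by $k$. Before round $t$, papers have moved only within subarrays whose coordinates $t,\dots,s$ are fixed. The members of a bundle of round $t$ occupy corresponding positions in $k$ different subarrays of this kind. They therefore have the same class $c$, and their values are independent with a common law $F_c$.

By the case $t=1$ of Lemma 2, we can apply Lemma 3 with $d=\ell^2/\sqrt k$ in each of the $s$ rounds. Scoring papers by the medians of their classes, as in the proof of Theorem 1, and using (1), we get an error of
$$O\left((18\ell^2/\sqrt k)^s+k^{-s}\right)=k^{-(1-o(1))k/400}.$$
Combining the two cases gives the following.

**Theorem 9** *For sufficiently large $k$ and every $n>k^2$ divisible by $k$, there is a $k$-round mechanism with error at most $k^{-k/500}$.*

This mechanism meets the same grading constraints as that of Lin and Lu (2018), for the same range of $n$. We do not know the smallest population for which the exponent $3/4$ of Corollary 8 can be attained.
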